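# A Maximal Packing Proof for the Multi-Integer Set Cover and the Facility Terminal Cover Problem

Claude

*Autonomous unpublished manuscript*

**In the *multi-integer set cover* problem, elements have non-negative weights and each of $m$ non-empty sets has a non-negative demand. Capacities of minimum weighted sum are to be given to the elements so that every set contains an element whose capacity meets its demand. Hochbaum and Levin [Networks 53 (2009), 63–66] obtained a $\Delta$-approximation in $O(m\log n+\Delta m)$ time, where $n$ is the number of elements and $\Delta$ is the largest set size. We prove their theorem by the counting argument that shows a maximal matching to give a 2-approximate vertex cover. The proof needs no linear program, sorting or potential function, and it treats zero weights like any others. With unit-cost arithmetic the running time is $O(\Delta m)$. For graphs, where the problem is called *facility terminal cover*, this is a 2-approximation in $O(m)$ time. These bounds can also be derived from a general covering algorithm of Koufogiannakis and Young, so the contribution of this note is the proof.**

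**Keywords:** approximation algorithms; vertex cover; set cover; maximal matching

## 1. INTRODUCTION

An instance of the *multi-integer set cover* problem (MISC) has a ground set $V$ with weights $w_v\ge 0$, and non-empty sets $S_1,\ldots,S_m\subseteq V$ with demands $d_i\ge 0$. An allocation of capacities $c_v\ge 0$ is *feasible* if every $S_i$ contains an element $v$ with $c_v\ge d_i$. Its *cost* is $\sum_{v\in V}w_vc_v$. The *facility terminal cover* problem (FTC) is the case in which the sets are the edges of a graph.

We write OPT for the least cost of a feasible allocation. A $\rho$-approximation algorithm always returns a feasible allocation of cost at most $\rho\cdot\mathrm{OPT}$. Let $n=|V|$ and $\Delta=\max_i|S_i|$.

With unit demands, FTC is weighted vertex cover and MISC is weighted set cover. For these problems Hochbaum [6] obtained the ratio $\Delta$ by linear programming, and Bar-Yehuda and Even [2] obtained it in linear time. No constant ratio below 2 is achievable for vertex cover in polynomial time if the unique games conjecture holds and P $\ne$ NP [8]. A recent preprint [10] announces this without the conjecture.

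Xu et al. [11] introduced FTC and gave a $2e$-approximation. Hochbaum and Levin [7] introduced MISC. Their main theorem is a $\Delta$-approximation in $O(m\log n+\Delta m)$ time, and hence a 2-approximation for FTC in $O(m\log n)$ time. Their proof sorts the demands, builds a dual solution to a linear relaxation, and applies weak duality. Angel et al. [1] later gave 2-approximations for the closely related min-power vertex cover problem.

The closest earlier work, and the simplest earlier route to the theorem that we know, is due to Koufogiannakis and Young [9, Algorithm 1 and Lemma 1]. They treat arbitrary covering constraints. The variables of an unmet constraint are raised continuously, at rates inversely proportional to their weights. They first show that one of the raised variables does not pass its value in a given feasible solution. They then use the residual cost of that solution as a potential, and maintain an invariant by comparing rates of change. Zero weights are a separate case, in which variables are set to infinity. For MISC each raising phase can be computed in closed form, and the result is a linear time algorithm.

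We use instead the elementary argument for *unweighted* vertex cover, credited to Gavril in [3]: the endpoints of a maximal matching form a cover, and every cover contains an endpoint of each matching edge. We define *blocks* that play the role of edges, and show that every maximal packing of blocks yields a $\Delta$-approximation. This fact does not depend on how the packing was built, so there is no need to track an optimal solution during a run of the algorithm. The continuous process, the potential and the zero-weight case of [9] all disappear, as do the relaxation, the dual and the sorting of [7]. The saving is smaller relative to [9], whose proof is already short and covers many more problems.

Several ideas are borrowed. Matching arguments for weighted vertex cover were given by Gonzalez [4], and by Grandoni et al. [5], who split each vertex into copies of unit weight. Blocks adapt this splitting to demands: the copies are ordered, and each set may use only an initial segment of them. Charging to portions of an optimal solution is the intuition offered in [9] for the potential function, and blocks are related to the inequalities of the relaxation in [9, Section 6]. Finally, our update rule is that of [9], written in units of cost. For positive weights, their variables are the ratios $p_v/w_v$ of Section 3. No result from these papers is used in our proofs.

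Running times count arithmetic operations and comparisons at unit cost. An element that lies in no set gets capacity zero and is ignored. Thus $n\le A^{(1)}\le\Delta m$, where $A^{(1)}=\sum_i|S_i|$.

Section 2 proves the bound for maximal packings. Section 3 finds such a packing in one pass over the input.

## 2. PACKINGS AND THE APPROXIMATION BOUND

Give each element $v$ its own copy of the half-line $(0,\infty)$, called *column* $v$. For $v\in S_i$ let

$$R_{iv}=(0,\,w_vd_i]\quad\text{in column } v.$$

The length of this interval, which may be empty, is the cost of covering $S_i$ by $v$.

A *block* of height $h>0$ for $S_i$ consists of one interval $(a_v,a_v+h]\subseteq R_{iv}$ for each $v\in S_i$. A *packing* is a finite family of pairwise disjoint blocks, and the points in these blocks are *occupied*. A packing is *maximal* if every $S_i$ has an element $k(i)$ such that all of $R_{i,k(i)}$ is occupied. There is then no room for another block.

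Given a maximal packing and such elements $k(i)$, put

$$c_v=\max\{d_i : k(i)=v\},\tag{1}$$

where the maximum of the empty set is zero. This allocation is feasible, since $c_{k(i)}\ge d_i$ for every $i$. Let $H$ be the sum of the heights of the blocks.

*The cost is at most $\Delta H$.* By (1), the interval $(0,w_vc_v]$ of column $v$ is occupied. So the cost is at most the total occupied length, and a block of height $h$ occupies length at most $\Delta h$.

*Every feasible allocation $\mathbf c^*$ costs at least $H$.* Shade $(0,w_vc_v^*]$ in each column $v$, so that the total shaded length is the cost of $\mathbf c^*$. Each $S_i$ has an element $v$ with $c_v^*\ge d_i$, and for this element all of $R_{iv}$ is shaded. Hence every block has one of its intervals entirely shaded. These intervals are disjoint, and their lengths add up to $H$.

The two bounds prove the following.

**Theorem 1.** *For every maximal packing, the allocation* (1) *is feasible and has cost at most* $\Delta H\le\Delta\cdot\mathrm{OPT}$.

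## 3. THE ONE-PASS ALGORITHM

We take the sets in their input order. For each set we stack the tallest block that fits on top of the blocks already placed. The algorithm stores only the level $p_v$ to which column $v$ is filled, and the capacity $c_v$.

The stacking algorithm:

**Step 0:** {initialize} Set $p_v=c_v=0$ for all $v\in V$. Perform Steps 1 and 2 for $i=1,\ldots,m$, and then return $\mathbf c$.

**Step 1:** {cover $S_i$ by the element with the least room} Let $h_i=\min_{v\in S_i}(w_vd_i-p_v)$, and let $k=k(i)$ attain this minimum. Set $c_k\leftarrow\max\{c_k,d_i\}$.

**Step 2:** {stack a block} If $h_i>0$, set $p_v\leftarrow p_v+h_i$ for all $v\in S_i$.

**Lemma 1.** *The stacking algorithm runs in $O(A^{(1)})$ time.*

**Proof.** Initialization takes $O(n)$ time, and iteration $i$ takes $O(|S_i|)$ time. ∎

**Lemma 2.** *The stacking algorithm is a $\Delta$-approximation algorithm for* MISC.

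**Proof.** When $h_i>0$, consider the intervals $(p_v,p_v+h_i]$, $v\in S_i$, just before the update in Step 2. They form a block for $S_i$, since $p_v+h_i\le w_vd_i$ by the choice of $h_i$. In each column $v$ the intervals of successive blocks are laid end to end, so they are disjoint and fill $(0,p_v]$.

After iteration $i$ we have $p_k\ge w_kd_i$ for $k=k(i)$. Indeed, Step 2 produces equality if $h_i>0$, and otherwise the inequality already held. So all of $R_{i,k(i)}$ is occupied. The blocks therefore form a maximal packing, the output is the allocation (1), and Theorem 1 applies. ∎

Lemmas 1 and 2 give the main theorem of [7], without the $m\log n$ term.

**Theorem 2.** MISC *has a deterministic $\Delta$-approximation algorithm that runs in $O(A^{(1)})$ time, and hence in $O(\Delta m)$ time. In particular,* FTC *has a 2-approximation algorithm that runs in $O(m)$ time.*

The two remarks below are not needed for Theorem 2.

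**Remark 1.** When all the products $w_vd_i$ are integers, the analogy with matchings is exact. Cut the columns into cells of unit length. For each $i$, make a hyperedge of every selection of one cell from each $R_{iv}$, $v\in S_i$. A set of cells meets all these hyperedges if and only if it contains some $R_{iv}$ entirely, since otherwise a missing cell can be selected from each. Thus OPT is the minimum size of a vertex cover in an unweighted hypergraph whose hyperedges have size at most $\Delta$. Every maximal matching of this hypergraph is a maximal packing. This explains why demands do not worsen the ratio $\Delta$.

**Remark 2.** The analysis in [7] compares the cost with the optimum of the relaxation

$$\min\Big\{\sum_{v\in V}w_vx_v \;:\; \sum_{v\in S_i}x_v\ge d_i\ \text{ for all } i,\quad \mathbf x\ge\mathbf 0\Big\}.$$

If the sets are first sorted so that $d_1\ge\cdots\ge d_m$, as they are in [7], then the stacking algorithm is also within a factor $\Delta$ of this optimum. To see this, let $B=\{i:h_i>0\}$ and $B_v=\{i\in B:v\in S_i\}$. Note that $d_i>0$ for $i\in B$. If $B_v$ is non-empty and $\ell$ is its last index, then the final level of column $v$ is $\sum_{i\in B_v}h_i\le w_vd_\ell$. Since $d_i\ge d_\ell$ for $i\in B_v$, it follows that $\sum_{i\in B_v}h_i/d_i\le w_v$. So every feasible solution $\mathbf x$ of the relaxation satisfies

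$$H=\sum_{i\in B}h_i\le\sum_{i\in B}\frac{h_i}{d_i}\sum_{v\in S_i}x_v\le\sum_{v\in V}w_vx_v,$$

and the cost of the output is at most $\Delta H$ by Theorem 1.
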